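# Iterated-Logarithm Mistake Bounds for Deterministic Multiclass Classification with Partial Feedback and Bounded Class Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic online classification with $K$ classes when the learner is told only whether its answer was right. Kaneko, Sato and Sugiyama stated a guarantee against linear classifiers whose wrong-class scores exceed the lowest of them by at most $\alpha$ in total, for $\alpha<1$. We determine the best possible dependence on $K$ for every fixed $\alpha$, on separable data with bounded class weights. Suppose that the instances lie in the unit ball of arbitrary dimension, the margin is one, and each class has a weight vector of norm at most a fixed $\rho\ge 2(\lfloor\alpha\rfloor+1)^3$. As $K\to\infty$, the optimal deterministic mistake bound is
$$\Theta\!\left(\frac{K^2\log K}{\log^{(\lfloor\alpha\rfloor+1)}K}\right),$$
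where $\log^{(k)}$ is the $k$-fold iterated logarithm. The order is therefore $K^2$ exactly when $\alpha<1$, and it jumps at every positive integer. The lower bound extends to arbitrarily large weights. The upper bound needs bounded class weights, and its learner is not computationally efficient.

## 1 Introduction

Let $D$ be the Frobenius norm of a linear classifier that separates instances in the unit ball with margin one. When every label is revealed, the *multiclass perceptron* makes at most $2D^2$ mistakes [5]. With *partial feedback*, also called bandit feedback [1, 10], a wrong answer excludes only one of the $K$ classes, and the number of mistakes must grow with $K$.

Several results describe this growth. Daniely and Helbertal [6] gave a deterministic learner with $O(KD^2\log K)$ mistakes and a lower bound of $\Omega(KD^2)$. Randomized learners need only $O(KD^2)$ mistakes in expectation. Beygelzimer et al. [2] achieved this efficiently for one-versus-rest separable data, and the general case follows from Filmus et al. [8]. Long [14] and Geneson [9] showed that deterministic learners do need the factor $\log K$ for certain classes of functions over finite fields. Those examples do not give large-margin classifiers.

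Kaneko, Sato and Sugiyama [11] designed a deterministic learner, *complementary support-class passive-aggressive* (CSPA). Their analysis introduced a new restriction on the comparator: the scores of the wrong classes must have total *spread* at most $\alpha<1$. On separable data their stated bound is $O(K^2D^2/(1-\alpha)^2)$. This raises two questions. How far can the dependence on $K$ be improved? Does the value $\alpha=1$ matter for any learner other than CSPA?

We answer both questions for separable data in which each class has a weight vector of bounded norm, so that $D^2=O(K)$. In this regime the bound stated in [11] is $O(K^3)$. To our knowledge, the best bounds available for any fixed $\alpha$ were $\Omega(K^2)$ and $O(K^2\log K)$ [6]. Our results are the following.

- We construct sequences of spread at most $\alpha$ that force every deterministic learner to make $\Omega(KD^2\log K/\log^{(\lfloor\alpha\rfloor+1)}K)$ mistakes, for large $K$ and $D^2$ at least a constant times $\sqrt K$ (Section 3 and Theorem 2).
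- We prove a matching upper bound when $\alpha$ and the bound on the class weights are fixed, with no limit on computation (Theorem 3). It improves on $O(K^2\log K)$ for every fixed $\alpha$.
- We conclude that, for a large enough fixed bound on the class weights, $\alpha<1$ is exactly the condition under which deterministic learners attain $O(K^2)$ mistakes (Theorem 4).

## 2 Preliminary

This section defines the learning problem and the quantity that we estimate.

### 2.1 Problem setting

Write $[K]=\{1,\dots,K\}$, with $K\ge3$. In round $t$ the learner sees $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|\le1$ and proposes a label $\tilde y_t\in[K]$. It then learns whether $\tilde y_t$ equals the correct label $y_t$. A round with $\tilde y_t\ne y_t$ is a *mistake*. A deterministic learner may compute $\tilde y_t$ by any function of what it has observed.

We use the iterated logarithms
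$$L_0=K,\qquad L_{k+1}=\max\{1,\log_2L_k\},$$
and $\log^{(k)}K$ always means $L_k$. Throughout, $\ell=\lfloor\alpha\rfloor$.

### 2.2 Model

A comparator is a tuple $U=(\mathbf u_1,\dots,\mathbf u_K)$ of vectors in $\mathbb R^d$. We say that $U$ *$\alpha$-fits* $(\mathbf x,y)$ if
$$\mathbf u_y^\top\mathbf x\ge \mathbf u_i^\top\mathbf x+1\quad\text{for all } i\ne y,\tag{1}$$
$$\max_{y'\ne y}\ \sum_{y''\ne y,y'}\left(\mathbf u_{y''}^\top\mathbf x-\mathbf u_{y'}^\top\mathbf x\right)\le\alpha.\tag{2}$$

Condition (1) says that the hinge loss is zero. Condition (2) is the hypothesis of Theorem 2 in [11], except that we allow any $\alpha\ge0$. Its left side, the spread, equals $\sum_{i\ne y}(\mathbf u_i^\top\mathbf x-\min_{j\ne y}\mathbf u_j^\top\mathbf x)$.

Consider all sequences whose examples are $\alpha$-fitted by a single $U$ with $\max_i\|\mathbf u_i\|\le\rho$. Let $M(K,\alpha,\rho)$ be the least worst-case number of mistakes that a deterministic learner can guarantee on them, maximized over $d$. The learner may know $K,\alpha,\rho$ and $d$.

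## 3 Proposed Construction

If a group of instances is known to share a label, then $K$ proposals suffice to find that label. Our construction prevents such elimination. When $\alpha\ge1$, a class can have score 1 on an instance and still be wrong, because another class *overrides* it with score 2.

Informally, we place the instances in a grid and give each row a class of score 1. Classes attached to the columns override a hidden $1/r$ fraction of the cells. A class proposed $m$ times in a row then survives with probability $r^{-m}$, so some class survives as long as $m\log r$ is small compared with $\log K$. The overriding classes are affordable when $r$ is of order $m$, which gives $m\approx\log K/\log\log K$. Each further unit of $\alpha$ lets the overriding classes be overridden in turn.

In this section, $K$ exceeds a sufficiently large absolute constant.

### 3.1 Construction of the instances

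Let $n$ and $\bar r$ be the powers of two with $\sqrt K/2<n\le\sqrt K$ and $L_1\le\bar r<2L_1$. Put
$$s=\lceil L_{\ell+1}\rceil,\qquad m=\frac{\log_2n}{16s},\qquad b=\left\lfloor\frac{mK}{n}\right\rfloor.$$
Then
$$\frac{L_1}{128L_{\ell+1}}\le m\le \frac{L_1}{32},\qquad b\ge\frac{mK}{2n}.\tag{3}$$

Define $r_1=1$ and $r_{k+1}=\min\{2^{sr_k},\bar r\}$. Let $h$ be the first index with $r_h\ge4m$. We claim that
$$h\le\ell+1.\tag{4}$$
If $\ell=0$, then $4m\le1$ and $h=1$. If $\ell\ge1$, induction gives $r_{k+1}\ge L_{\ell+1-k}$ for $1\le k\le\ell$, so $r_{\ell+1}\ge L_1\ge4m$. This proves (4). The numbers $r_1<\dots<r_h$ are powers of two that divide $n$. In particular, $r_k\ge k$ for $k\le h$.

Take an $n\times n$ grid. For $1\le k\le h$, the *lines of level $k$* are the rows if $k$ is odd and the columns if $k$ is even. Cut each such line into $r_k$ consecutive *segments of level $k$*, of $n/r_k$ cells each. Two segments on the same line are nested or disjoint.

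Use one coordinate vector $\mathbf e_S$ for each segment $S$, and one further coordinate vector $\mathbf e_0$. Let $S_k(p)$ be the segment of level $k$ containing the cell $p$. The instance for $p$ is the unit vector
$$\mathbf x_p=\sum_{k=1}^h\frac{\mathbf e_{S_k(p)}}{\sqrt{k(k+1)}}+\frac{\mathbf e_0}{\sqrt{h+1}}.$$

### 3.2 Construction of the labels

Each instance will be shown $b$ times, and every proposal will be declared wrong. The next lemma justifies this feedback. In it, $E_p$ is the set of labels proposed for $\mathbf x_p$, and $F$ is the set of classes that the comparator may use.

**Lemma 1.** *Let $E_p\subseteq[K]$ satisfy $|E_p|\le b$ for every cell $p$, and let $F\subseteq[K]$ satisfy $|F|\ge3K/4$. There are labels $y_p\notin E_p$ and a comparator $U$ that $\ell$-fits every $(\mathbf x_p,y_p)$, such that*
$$\sum_i\|\mathbf u_i\|^2\le1408n,\qquad \max_i\|\mathbf u_i\|\le2(\ell+1)^3.$$
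*At most $352n$ of the vectors $\mathbf u_i$ are nonzero, and their indices lie in $F$.*

*Proof.* We first mark segments at random, independently for each level $k$ and each line of that level. With probability $2^{1-k}$ we mark one uniformly chosen segment of level $k$ on the line, and otherwise we mark none. In particular, every row is marked at level 1.

Fix a segment $S$ of level $k$, marked or not, and put $Z_c=\{p\in S:c\in E_p\}$. Call a class $c\in F$ *safe for $S$* if every cell of $Z_c$ lies in a marked segment of level $k+1$. For $k=h$ this means $Z_c=\emptyset$. Let $X_S$ be the number of safe classes. We have
$$\sum_c|Z_c|\le \frac{bn}{r_k}\le \frac{mK}{r_k}.\tag{5}$$
If $k=h$, the right side is at most $K/4$, so $X_S\ge K/2$.

Suppose that $k<h$. By (5), at least $K/4$ classes of $F$ have $|Z_c|\le2m/r_k$. The cells of $S$ lie on distinct lines of level $k+1$. They are therefore covered by marked segments of that level independently, each with probability
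$$2^{-k}/r_{k+1}\ge2^{-k-sr_k}\ge2^{-2sr_k}.$$
Each of these classes is thus safe with probability at least $2^{-4sm}=n^{-1/4}$. Hence $\mathbb EX_S\ge Kn^{-1/4}/4$.

The variable $X_S$ is a function of at most $n$ independent coverage indicators, and changing one of them changes it by at most $b$. The bounded differences inequality [15] gives $\Pr[X_S\le\mathbb EX_S-t]\le\exp(-2t^2/(nb^2))$. Therefore
$$\Pr\!\left[X_S<\frac{Kn^{-1/4}}8\right]\le\exp\!\left(-\frac{\sqrt n}{32m^2}\right).$$
There are at most $2n\bar r$ segments. By (3) and a union bound, with probability at least $3/4$ every segment has at least $Kn^{-1/4}/8$ safe classes.

Give a marked segment of level $k$ the cost $2k^3(k+1)$, and let $Q$ be the total cost. Then
$$\mathbb EQ\le n\sum_{k\ge1}2^{2-k}k^3(k+1)=704n,$$
so $Q\le1408n$ with probability at least $1/2$. Fix a marking for which both events hold. It has at most $Q/4\le352n\le Kn^{-1/4}/8$ marked segments. We can therefore assign *distinct* safe classes $c(S)$ to the marked segments, one after another.

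We now define $U$. The *children* of a marked segment $S$ are the maximal marked segments on the same line that are strictly contained in $S$. For $S$ of level $k$, set
$$\mathbf u_{c(S)}=k\left(\sqrt{k(k+1)}\,\mathbf e_S-\sum_{S'\text{ child of }S}\sqrt{k'(k'+1)}\,\mathbf e_{S'}\right),$$
where $k'$ is the level of $S'$. All other weight vectors are zero.

Each marked segment is a child of at most one segment, which has a lower level. Hence $\sum_i\|\mathbf u_i\|^2\le Q$. Each line has at most one marked segment per level, so $\|\mathbf u_i\|^2\le h^4(h+1)$. With (4), this gives both norm bounds.

The score $\mathbf u_{c(S)}^\top\mathbf x_p$ equals the level of $S$ if $S$ is the highest-level marked segment on its line that contains $p$. Otherwise it is zero. So the row of $p$ gives exactly one class a positive odd score, and the column of $p$ gives at most one other class a positive even score. All remaining scores vanish.

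Let $S$ be the marked segment of highest level containing $p$, and put $y_p=c(S)$. This class wins by at least one. At most one wrong class has a nonzero score, and that score is at most $h-1\le\ell$. Thus $U$ $\ell$-fits $(\mathbf x_p,y_p)$.

Finally, suppose that $y_p\in E_p$. Since $c(S)$ is safe for $S$, the cell $p$ lies in a marked segment of higher level than $S$. This contradicts the choice of $S$. ∎

Algorithm 1 repeats the construction until the norm budget is spent.

> **Algorithm 1: Adversary for a deterministic learner**
>
> **Require:** $K$, $\alpha\ge0$, and $D^2\ge1408\sqrt K$.
>
> 1. Create $G=\lfloor D^2/(1408n)\rfloor$ grids on disjoint sets of coordinates.
> 2. Show the instance of every cell $b$ times, and answer "wrong" each time.
> 3. For each grid in turn, apply Lemma 1 to the recorded proposals. If $D^2\le K$, let $F$ be the classes not used by earlier grids. Otherwise let $F=[K]$.
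> 4. Output the labels and the sum of the $G$ comparators.

## 4 Theoretical Analysis

We first state the lower bound given by Algorithm 1, and then show that it is optimal for bounded class weights.

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. For all $K\ge K_0$, $\alpha\ge0$ and $D^2\ge1408\sqrt K$, there is a fixed sequence of at least*
$$10^{-6}\,KD^2\,\frac{L_1}{L_{\lfloor\alpha\rfloor+1}}$$
*unit vectors on which every deterministic learner errs in every round, for some labeling. This labeling is $\alpha$-fitted by a comparator with $\sum_i\|\mathbf u_i\|^2\le D^2$. If $D^2\le K$, the comparator also satisfies $\max_i\|\mathbf u_i\|\le2(\lfloor\alpha\rfloor+1)^3$.*

*Proof.* Run Algorithm 1. If $D^2\le K$, the grids together use at most $352nG\le K/4$ classes. So $|F|\ge3K/4$ always holds, and in this case each class is used by at most one grid. The grids are orthogonal, so the fit and the norm bounds follow from Lemma 1.

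Every output label differs from all proposals made for its instance. Since the learner is deterministic, running it on these labels reproduces the recorded interaction. By (3), the number of rounds is
$$Gn^2b\ge\frac{D^2}{2816n}\cdot n^2\cdot\frac{mK}{2n}\ge10^{-6}KD^2\frac{L_1}{L_{\ell+1}}.\qquad∎$$

**Theorem 3.** *For every $\alpha\ge0$ and $\rho\ge1$ there is a constant $C(\alpha,\rho)$ such that, for all sufficiently large $K$,*
$$M(K,\alpha,\rho)\le C(\alpha,\rho)\,K^2\frac{L_1}{L_{\lfloor\alpha\rfloor+1}}.$$

Appendix A gives the proof. It shows that an adversary has only two ways to keep answering "wrong".

The first is to change the distribution of the proposed class's own score. This uses up a log-determinant potential whose range has no factor $\log K$ at fixed accuracy. The second is to override the proposed class. If high scores are rare, this reveals much information about the comparator. If they are not rare, we repeat the argument one score level higher. Each repetition costs one exponential, and condition (2) stops the process after $\lfloor\alpha\rfloor$ repetitions.

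Combining Theorem 3 with Theorem 2 for $D^2=K$ gives our main result.

**Theorem 4.** *Fix $\alpha\ge0$ and $\rho\ge2(\lfloor\alpha\rfloor+1)^3$. As $K\to\infty$,*
$$M(K,\alpha,\rho)=\Theta\!\left(\frac{K^2\log K}{\log^{(\lfloor\alpha\rfloor+1)}K}\right),$$
*with constants that depend only on $\alpha$ and $\rho$.*

The first three cases are as follows.

| Spread | Optimal deterministic order |
|---|---|
| $0\le\alpha<1$ | $K^2$ |
| $1\le\alpha<2$ | $K^2\log K/\log\log K$ |
| $2\le\alpha<3$ | $K^2\log K/\log\log\log K$ |

In this regime, the number of mistakes guaranteed in [11] can be reduced by a factor of order $K$ and by no more. The strict inequality $\alpha<1$ is necessary for that rate. Randomized learners make $O(K^2)$ expected mistakes for every $\alpha$ [8], so the extra factors are a cost of determinism.

The constants in Theorem 2 do not depend on $\alpha$, so $\alpha$ may grow with $K$ there. Let $\log^*K$ be the least $k$ with $L_k=1$. For $\alpha\ge\log^*K$, the lower bound reaches the order $KD^2\log K$ of the general upper bound in [6]. From that point on, in the range of Theorem 2, condition (2) saves at most a constant factor.

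## 5 Discussions

We have used condition (2) as it is stated in [11]. The calculation in the appendix of [11] applies it with the opposite sign, that is,
$$\max_{y'\ne y}\ \sum_{y''\ne y,y'}\left(\mathbf u_{y'}^\top\mathbf x-\mathbf u_{y''}^\top\mathbf x\right)\le\alpha.\tag{6}$$
The two conditions differ for $K\ge4$. None of our proofs relies on that calculation, and our method also settles the second version.

**Theorem 5.** *Replace (2) by (6) in the definition of $M$. For every fixed $\alpha\ge0$ and $\rho\ge2$, the optimal deterministic mistake bound is $\Theta(K^2)$ as $K\to\infty$.*

The proof is in Appendix B. Under (6), a wrong class standing one unit above the others has spread $K-2$. Overriding is then impossible for fixed $\alpha$ and large $K$.

Our upper bounds have three limitations. They concern separable data only. Their learner searches over sets of comparators and is not efficient. Their constants grow quickly with $\rho$ and, in Theorem 3, as $\alpha$ approaches an integer from below. We have not proved an upper bound that matches Theorem 2 for fixed $\alpha$ under a Frobenius norm constraint alone.

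## 6 Conclusion

We determined the optimal deterministic mistake bound under the spread condition of [11], for separable data with fixed spread and a large enough fixed bound on the class weights. The bound has no logarithmic factor below $\alpha=1$, and its denominator gains one more iterated logarithm at each positive integer. It remains open whether the same factors are optimal when the class weights grow with $K$.

## References

[1] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.

[2] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

[3] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 2005.

[4] P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

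[5] K. Crammer and Y. Singer. Ultraconservative online algorithms for multiclass problems. *Journal of Machine Learning Research*, 2003.

[6] A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. In *COLT*, 2013.

[7] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. In *COLT*, 2011.

[8] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.

[9] J. Geneson. A note on the price of bandit feedback for mistake-bounded online learning. *Theoretical Computer Science*, 2021.

[10] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Efficient bandit algorithms for online multiclass prediction. In *ICML*, 2008.

[11] T. Kaneko, I. Sato, and M. Sugiyama. Online multiclass classification based on prediction margin for partial feedback. arXiv:1902.01056, 2019.

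[12] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 2008.

[13] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NeurIPS*, 2002.

[14] P. M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. *Theoretical Computer Science*, 2020.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[16] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 2016.

## A Proof of Theorem 3

The reduction to trees is the bandit Littlestone argument of [7]. We also draw on log-determinant potentials [3, 4], polynomial features for margins [2, 12], Gaussian perturbation of a classifier [13], and the charging of rounds to mutual information [16]. The new step is the combination of two potentials across score levels in Lemma 7.

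Throughout, $K$ is sufficiently large in terms of $\alpha$ and $\rho$.

### A.1 Reduction to trees

Consider a complete $K$-ary tree. Each internal node $v$ carries an instance $\mathbf x_v$, its outgoing edges are numbered $1,\dots,K$, and each leaf carries a comparator. Call the tree *valid* if every comparator below edge $j$ of a node $v$ $\alpha$-fits $(\mathbf x_v,y)$ for some $y\ne j$.

For a set $\mathcal V$ of comparators, let $\operatorname{dep}(\mathcal V)$ be the largest depth of a valid tree with leaves in $\mathcal V$. Put $\operatorname{dep}(\emptyset)=-1$. Let $\mathcal V_{\mathbf x,j}$ consist of the members of $\mathcal V$ that $\alpha$-fit $(\mathbf x,y)$ for some $y\ne j$.

If $0\le\operatorname{dep}(\mathcal V)<\infty$, then for every $\mathbf x$ some $j$ has $\operatorname{dep}(\mathcal V_{\mathbf x,j})<\operatorname{dep}(\mathcal V)$. Otherwise we could join $K$ trees under a root carrying $\mathbf x$ and obtain a deeper valid tree.

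The learner starts from $\mathcal V=\{U:\max_i\|\mathbf u_i\|\le\rho\}$ and always proposes such a $j$. After a mistake it replaces $\mathcal V$ by $\mathcal V_{\mathbf x,j}$. The true comparator is never removed, so the number of mistakes is at most the initial depth. It therefore suffices to bound the depth $T$ of a valid tree with leaves in this initial set.

### A.2 Centered scores

Put
$$A=2(\alpha+2\rho),\qquad\delta=\frac{\ell+1-\alpha}{8(\ell+1)},\qquad\theta_k=(k+1)(1-3\delta)\quad(0\le k\le\ell).$$
Then $0<\delta\le1/8$, $\theta_k\ge5/8$, and $\theta_\ell-\delta\ge\alpha$.

At each leaf, subtract the average weight vector from every $\mathbf u_i$. This preserves (1) and (2). Afterwards $\|\mathbf u_i\|\le A$ and $\sum_i\|\mathbf u_i\|^2\le K\rho^2$.

Suppose that this comparator $\alpha$-fits $(\mathbf x,y)$, and let $z_i=\mathbf u_i^\top\mathbf x$. The numbers $v_i=z_i-\min_{j\ne y}z_j$ are nonnegative, with $1\le v_y\le2\rho$ and $\sum_{i\ne y}v_i\le\alpha$. Moreover $z_i=v_i-\bar v$, where the mean $\bar v$ lies in $[0,A/(2K)]$. For large $K$ we obtain
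$$\|\mathbf z\|_1\le A,\qquad z_y\ge1-\delta,\qquad z_i\le\min\{\alpha,\,z_y-1\}\quad(i\ne y).\tag{7}$$
These are the only properties of the scores that we use.

### A.3 Distributions and potentials

Working upward from the leaves, we attach to each node a distribution on the comparators below it. A leaf receives a point mass.

Consider an internal node with instance $\mathbf x$, whose children have distributions $\pi_1,\dots,\pi_K$. Write $z_j=\mathbf u_j^\top\mathbf x$. Let $\mathbf q$ be a stationary distribution of the stochastic matrix
$$P_{ij}=\frac1{2K}+\frac12\,\mathbb E_{\pi_i}\frac{|z_j|}{\|\mathbf z\|_1},$$
and give the node the distribution $\pi=\sum_jq_j\pi_j$. Stationarity and (7) imply
$$2q_j\ge\frac1K+\frac{\mathbb E_\pi|z_j|}{A}.\tag{8}$$

Let $\tau\ge1$ be a parameter, and define
$$\lambda_0=32A^2,\qquad\lambda_{k+1}=256A^3e^{6\tau\lambda_k},\qquad\varepsilon=\frac1{9\lambda_\ell},\qquad N=\left\lceil\frac{8A^2}{\delta^2}\ln\frac1\varepsilon\right\rceil.$$
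We choose $\tau$ in Section A.5, in such a way that $\varepsilon\ge1/K$.

**The first potential.** Let $\phi(\mathbf u)=\bigoplus_{k=1}^{N+1}(\mathbf u/A)^{\otimes k}$, and put
$$\Sigma_i(\pi)=I+4^NK\,\mathbb E_\pi\!\left[\phi(\mathbf u_i)\phi(\mathbf u_i)^\top\right],\qquad\Psi(\pi)=\sum_{i=1}^K\ln\det\Sigma_i(\pi).$$
We have $\|\phi(\mathbf u_i)\|^2\le N+1$, and $\ln\det(I+X)\le\operatorname{tr}X$ for $X\succeq0$. Hence
$$0\le\Psi(\pi)\le4^N(N+1)K^2.\tag{9}$$

**The second potential.** Draw $U\sim\pi$. Obtain $W=(\mathbf w_1,\dots,\mathbf w_K)$ by adding independent Gaussian noise of variance $\sigma^2=\delta^2/(8\ln K)$ to every coordinate. Let $\tilde\pi$ be the law of $W$, and let $\Phi(\pi)=I(U;W)$ in nats. The mutual information is at most the average divergence of the law of $W$ given $U$ from the law of the noise alone. Hence
$$0\le\Phi(\pi)\le\frac{K\rho^2}{2\sigma^2}=\frac{4\rho^2K\ln K}{\delta^2}.\tag{10}$$

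At an internal node, define the two gains
$$\gamma=\Psi(\pi)-\sum_jq_j\Psi(\pi_j),\qquad\iota=\Phi(\pi)-\sum_jq_j\Phi(\pi_j).$$
Concavity of $\ln\det$ gives $\gamma\ge0$. Now draw $J\sim\mathbf q$ and then $U\sim\pi_J$. Since $J\to U\to W$ is a Markov chain,
$$\iota=I(J;W)=\sum_jq_j\,\mathrm{KL}(\tilde\pi_j\|\tilde\pi)\ge\frac1{2K}\sum_j\mathrm{KL}(\tilde\pi_j\|\tilde\pi).\tag{11}$$

### A.4 The gain at one node

A *test* is a function $f(z)=p(z/A)^2$, where the polynomial $p$ has the following properties: its degree is at most $N+1$, the absolute values of its coefficients sum to at most $2^N$, and $|p(t)|\le|t|$ on $[-1,1]$. In particular $p(0)=0$, and $f(z)\le|z|/A$ on $[-A,A]$.

**Lemma 6.** *If $\gamma\le1$, then every test $f$ satisfies*
$$\sum_j\left|\mathbb E_{\pi_j}f(z_j)-\mathbb E_\pi f(z_j)\right|\le6\sqrt\gamma.$$

*Proof.* Write $p(t)=\sum_{k\ge1}p_kt^k$ and $\mathbf c=\bigoplus_kp_k\mathbf x^{\otimes k}$. Then $f(z_j)=(\mathbf c^\top\phi(\mathbf u_j))^2$ and $\|\mathbf c\|^2\le4^N$. We may assume $\mathbf c\ne0$.

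The function $\omega(r)=r-1-\ln r$ is convex and nonnegative. Let $X_{ij}=\Sigma_i(\pi)^{-1/2}\Sigma_i(\pi_j)\Sigma_i(\pi)^{-1/2}$. Since $\sum_jq_jX_{ij}=I$ for each $i$,
$$\gamma=\sum_{i,j}q_j\operatorname{tr}\omega(X_{ij})\ge\sum_jq_j\operatorname{tr}\omega(X_{jj}).$$

For a unit vector $\mathbf e$, nonnegativity and Jensen's inequality give $\operatorname{tr}\omega(X)\ge\mathbf e^\top\omega(X)\mathbf e\ge\omega(\mathbf e^\top X\mathbf e)$. Take $\mathbf e$ proportional to $\Sigma_j(\pi)^{1/2}\mathbf c$. This yields $\gamma\ge\sum_jq_j\omega(R_j)$, where
$$R_j=\frac{\kappa+\mathbb E_{\pi_j}f(z_j)}{\kappa+\mathbb E_\pi f(z_j)},\qquad\kappa=\frac{\|\mathbf c\|^2}{4^NK}\le\frac1K.$$
By (8), the denominator of $R_j$ is at most $2q_j$.

From $\ln r\le2(\sqrt r-1)$ we get $\omega(r)\ge(\sqrt r-1)^2$, and hence $|r-1|\le\omega(r)+2\sqrt{\omega(r)}$. By the Cauchy–Schwarz inequality, the sum in the lemma is at most
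$$2\sum_jq_j|R_j-1|\le2\gamma+4\sqrt\gamma\le6\sqrt\gamma.\qquad∎$$

**Lemma 7.** *If $\varepsilon\ge1/K$, then every internal node has $\gamma>\varepsilon^2$ or $\iota>\tau/K$.*

*Proof.* Suppose that $\gamma\le\varepsilon^2$ and $\iota\le\tau/K$. For $0\le k\le\ell$, define
$$a_k=\pi\!\left(\max_iz_i\ge\theta_k\right),\qquad\beta_k=\sum_j\pi_j\!\left(z_j>\theta_k-\delta\right).$$
By (7), $a_0=1$. Under $\pi_j$ the class $j$ is wrong, so $z_j\le\alpha\le\theta_\ell-\delta$. Hence $\beta_\ell=0$. We derive a contradiction in three steps.

*Step 1: if winners reach a level, then rejected classes nearly reach it.* For $|z|\le A$, let
$$H(z)=\Pr\!\left[\mathrm{Bin}\!\left(N,\frac{1+z/A}2\right)\ge N\,\frac{1+(\theta_k-\delta/2)/A}2\right].$$
As a function of $t=z/A$, this is a sum of distinct terms $\binom Ni(\frac{1+t}2)^i(\frac{1-t}2)^{N-i}$. It is therefore a polynomial of degree at most $N$, and the absolute values of its coefficients sum to at most $2^N$.

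Hoeffding's inequality bounds the probability of a one-sided deviation of $N\delta/(4A)$ by $\exp(-N\delta^2/(8A^2))\le\varepsilon$. So $H(z)\le\varepsilon$ for $z\le\theta_k-\delta$, and $H(z)\ge1/2$ for $z\ge\theta_k$.

Both $f_0(z)=(z/A)^2$ and $f(z)=(zH(z)/A)^2$ are tests. On $[-A,A]$ they satisfy
$$\frac{\mathbf 1[z\ge\theta_k]}{16A^2}\le f(z)\le\mathbf 1[z>\theta_k-\delta]+\varepsilon^2f_0(z).$$
By (7), $\sum_jf_0(z_j)\le1$. Lemma 6 then gives $\sum_j\mathbb E_{\pi_j}f_0(z_j)\le1+6\varepsilon\le2$. Applying Lemma 6 to $f$, we obtain
$$\beta_k\ge\frac{a_k}{16A^2}-6\varepsilon-2\varepsilon^2\ge\frac{a_k}{16A^2}-8\varepsilon.\tag{12}$$

*Step 2: if rejected classes nearly reach a level, then winners reach the next one.* Let $k<\ell$ and $\beta_k>0$. Put $\tilde z_i=\mathbf w_i^\top\mathbf x$, and consider the events
$$B_j=\left\{\tilde z_j\ge\tfrac14\ \text{ and }\ \max_i\tilde z_i\ge\theta_{k+1}+\delta\right\}.$$
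Call the noise *small* if $|\tilde z_i-z_i|\le\delta$ for all $i$. This event is independent of $U$. It fails with probability at most $2K\exp(-\delta^2/(2\sigma^2))=2K^{-3}$.

Under $\pi_j$, the inequality $z_j>\theta_k-\delta$ forces $\max_iz_i>\theta_k+1-\delta=\theta_{k+1}+2\delta$. With small noise, $B_j$ then holds. Hence
$$\sum_j\tilde\pi_j(B_j)\ge\beta_k/2.$$

Conversely, with small noise $B_j$ implies $\max_iz_i\ge\theta_{k+1}$ and $z_j\ge1/8$. By (7), the last inequality holds for at most $8A$ classes. Hence
$$\sum_j\tilde\pi(B_j)\le8Aa_{k+1}+2K^{-2}.$$

For any event $B$ and any $t>0$, the variational formula for the divergence gives
$$\mathrm{KL}(\mu\|\nu)\ge t\mu(B)-\ln\mathbb E_\nu e^{t\mathbf 1_B}\ge t\mu(B)-e^t\nu(B).$$
We sum this over $j$ and use (11):
$$2\tau\ge\frac{t\beta_k}2-e^t\left(8Aa_{k+1}+2K^{-2}\right).$$
Taking $t=6\tau/\beta_k$ and using $\tau\ge1$, we obtain
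$$8Aa_{k+1}+2K^{-2}\ge e^{-6\tau/\beta_k}.\tag{13}$$

*Step 3: iteration.* We show that $\beta_k\ge1/\lambda_k$ for all $k\le\ell$. The sequence $\lambda_k$ is increasing, and $9\varepsilon=1/\lambda_\ell$. By (12), $\beta_0\ge2/\lambda_0-8\varepsilon\ge1/\lambda_0$. If the claim holds for some $k<\ell$, then (12), (13) and $\varepsilon\ge1/K$ give
$$\beta_{k+1}\ge\frac{e^{-6\tau\lambda_k}}{128A^3}-9\varepsilon=\frac2{\lambda_{k+1}}-\frac1{\lambda_\ell}\ge\frac1{\lambda_{k+1}}.$$
Thus $\beta_\ell>0$, which is a contradiction. ∎

### A.5 Choice of the parameter

Let $\Lambda=\Psi/\varepsilon^2+K\Phi/\tau$, which is nonnegative. Both gains are nonnegative, so Lemma 7 gives $\Lambda(\pi)\ge1+\sum_jq_j\Lambda(\pi_j)$ at every internal node. By induction on the height, $\Lambda\ge T$ at the root.

By the definitions of $N$ and $\varepsilon$, there is a constant $C_1\ge1$ with $4^N(N+1)/\varepsilon^2\le\lambda_\ell^{C_1}$. It depends on $\alpha$ and $\rho$, but not on $\tau$ or $K$. From (9) and (10),
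$$T\le K^2\left(\lambda_\ell^{C_1}+\frac{4\rho^2\ln K}{\delta^2\tau}\right).\tag{14}$$

Set
$$\eta=\frac1{2C_1},\qquad\tau=\frac{\eta\ln L_\ell}{12\lambda_0}.$$
For large $K$ we have $\tau\ge1$ and $\tau=\Theta(L_{\ell+1})$. The second term in parentheses in (14) is therefore $O(L_1/L_{\ell+1})$.

If $\ell=0$, then $\lambda_\ell$ and $\varepsilon$ are constants. So $\varepsilon\ge1/K$, and (14) gives $T=O(K^2)$.

If $\ell\ge1$, we claim that $\lambda_k\le L_{\ell+1-k}^{\eta}$ for $1\le k\le\ell$. First, $\lambda_1=256A^3L_\ell^{\eta/2}\le L_\ell^\eta$ for large $K$. Suppose that the claim holds for some $k<\ell$, and put $Y=L_{\ell+1-k}\ge L_\ell$. Then $6\tau\lambda_k\le\sqrt Y\ln Y$, so for large $K$,
$$\lambda_{k+1}\le256A^3e^{\sqrt Y\ln Y}\le2^{\eta Y}=L_{\ell-k}^\eta.$$
This proves the claim.

In particular $\lambda_\ell\le L_1^\eta$. Hence $\varepsilon\ge1/K$, and $\lambda_\ell^{C_1}\le\sqrt{L_1}\le L_1/L_{\ell+1}$ for large $K$. By (14), $T=O(K^2L_1/L_{\ell+1})$, which proves Theorem 3. ∎

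## B Proof of Theorem 5

For the lower bound, apply Theorem 2 with spread zero and $D^2=K$. All wrong classes then have equal scores, so (6) holds, and every weight vector has norm at most 2.

For the upper bound, center the comparators as in Section A.2 and keep $A=2(\alpha+2\rho)$. This time put $v_i=z_i-\max_{j\ne y}z_j$. Conditions (1) and (6) give $1\le v_y\le2\rho$, $v_i\le0$ for $i\ne y$, and $\sum_{i\ne y}|v_i|\le\alpha$. The mean of the $v_i$ therefore has absolute value at most $A/(2K)$. For large $K$,
$$\|\mathbf z\|_1\le A,\qquad z_y\ge\tfrac{15}{16},\qquad z_i\le\min\{\tfrac12,\,z_y-1\}\quad(i\ne y).$$
This is (7) with $1/2$ in place of $\alpha$, which corresponds to $\ell=0$ and $\delta=1/16$. The argument of Appendix A applies with these values and gives $O(K^2)$ mistakes. ∎
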